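# Staleness Control Without Learning: Near-Optimal Time–Cost Trade-offs for Asynchronous Hierarchical Federated Learning with Non-IID Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous hierarchical federated learning, the cloud accepts or rejects each edge that checks in, trading training time against resource cost. HiFlash learns these decisions by deep reinforcement learning. We bound what any such controller can gain in the worst case over objectives and dimensions. Check-in times, job durations and prices are arbitrary, provided that jobs of one edge do not overtake each other. The losses are smooth, possibly non-convex, and have bounded initial gradients. Gradient errors may depend on the past, with bounded variance and bias at most $\delta>0$. The target gradient norm $\epsilon$ lies between a polylogarithmic multiple of $\delta$ and the edge-cloud divergence bound. In this setting, an explicit combinatorial quantity determines the attainable pairs of time and cost, up to a polylogarithmic factor in $\epsilon$. A controller with no training, no forecasts and no knowledge of job durations attains this frontier. If an algorithm that knows the entire future guarantees gradient norm $\epsilon/\mathrm{polylog}$, our controller guarantees $2\epsilon$ in the same time and budget.

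**Index Terms:** Federated learning, staleness control, admission control, oracle complexity.

## 1 Introduction

In hierarchical federated learning (FL), edge nodes aggregate their clients synchronously and report to a cloud server. When the reports are asynchronous, admitting more edges may shorten training. It also wastes computation and traffic on results that arrive too late to help.

Wu et al. [1] treat this conflict as a control problem. In their system HiFlash, an idle edge checks in, and the cloud rejects it or assigns it a staleness threshold. The goal is to reach a target accuracy at the least combined time and cost. Since speeds and costs change, they train a deep reinforcement learning (DRL) agent on estimated costs and durations.

This leaves two questions. Which pairs of time and cost are attainable in a given environment? How much must the cloud learn about the environment to attain them? The optimality results we know measure one resource: time when computation is free [2], [3], or the number of gradients when time is free [4], [5]. With both resources, admission is an online problem. A job bought now may be cheaper later, and it may block its edge for an unknown period.

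We answer both questions under Assumptions 1–4 below, for targets between the oracle's bias level and the edge-cloud divergence bound. Our contributions are as follows.

- We define the *capacity* of a trace of priced check-ins. Comparing it with the iteration count of gradient descent determines the time–cost frontier, up to a polylogarithmic factor in accuracy.
- We give an online controller that attains this frontier on every trace. It observes only check-ins, their prices and the jobs that return.
- We prove the lower bound for all randomized algorithms, including those that take local steps and know the trace in advance. The main tool is a fixed objective that amplifies tiny oracle errors, so that its difficulty follows the algorithm's actual pace.

Section 2 gives the model and Section 3 the controller. Section 4 states the guarantees, and Section 5 works out an example. Section 6 reviews related work and Section 7 concludes. The main proofs are in the appendices.

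## 2 Preliminaries

### 2.1 Learning Objective

There are $M\ge2$ edges with losses $F^m:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1M\sum_mF^m$.

**Assumption 1 (Smoothness and initialization).** Each $\nabla F^m$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\|\nabla F^m(0)\|^2\le2L\Delta$.

The last two conditions hold for nonnegative losses with $F^m(0)\le\Delta$.

**Assumption 2 (Edge-cloud divergence).** For all $m$ and $x$, $\|\nabla F^m(x)-\nabla F(x)\|\le\zeta$. We allow $\zeta=\infty$.

**Assumption 3 (Gradient oracle).** Conditionally on the past, a query to edge $m$ at $x$ returns a vector whose mean is within $\delta$ of $\nabla F^m(x)$ and whose variance is at most $\sigma^2$. Its law may depend on the time and on the past. Here $\delta>0$ and $\sigma\ge0$.

Throughout,
$$\Lambda=100\left\lceil\log_2\left(2M+9L\Delta/\delta^2\right)\right\rceil,\qquad\gamma=2\Lambda^{5/2}.$$

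### 2.2 Check-ins, Time and Cost

A *trace* is a finite list of requests $(m,s,f,c)$ with $0<s<f$ and $c\ge0$. All start and finish times are distinct.

If edge $m$ is idle at time $s$, it checks in and quotes the price $c$, which may combine computation and communication costs. The cloud decides at once. If it admits the request, it pays $c$ and may send everything it knows. The edge then runs a *job* of at most $H\ge2$ adaptive queries, and stays busy until it returns the results at time $f$. Jobs communicate only through the cloud. Oracle replies are generated in the order of admission.

**Assumption 4 (No overtaking).** Of two requests of the same edge, the one that starts later finishes later.

This permits arbitrary changes of speed and arbitrary outages.

An algorithm *reaches $\epsilon$ within $(W,C)$* on a trace if the following holds for every dimension, objective and oracle satisfying Assumptions 1–3. It pays at most $C$, and with probability at least $2/3$ it outputs by time $W$ a point with $\|\nabla F\|\le\epsilon$. We take $W,C>0$. The algorithm may be randomized and tailored to the trace, so any trained policy is included.

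## 3 Controller Design

### 3.1 Overview

The controller receives the problem constants, a target $\epsilon\le\zeta$ and a budget $C$. If $\epsilon^2>L\Delta$, it returns $0$. Otherwise it sets
$$T=\lceil8L\Delta/\epsilon^2\rceil,\qquad\nu=\frac{\sigma^2}{H\epsilon^2},\qquad\rho=\frac{C}{\Lambda^2T}.$$

Information that will be used for $r$ model versions may omit about a $1/r$ fraction of the edges, and may cost about $\rho r$. The controller collects it in stages. It first samples among edges that offer low prices, and then offers more to the shrinking set that remains.

### 3.2 Training Process

Let $\lambda(t)$ be the largest power of two dividing $t\ge1$. Put $r_t=\min\{\lambda(t),\zeta/\epsilon\}$ and $r_0=\min\{T,\zeta/\epsilon\}$. Start at $x_0=0$. For $t=0,\dots,T-1$:

1. If $t=0$ or $\lambda(t)\ge\zeta/\epsilon$, let $v_m=\nabla F^m(x_t)$ and $g_t=\mathrm{Survey}(r_t)$.
2. Otherwise let $t'=t-\lambda(t)$, $v_m=\nabla F^m(x_t)-\nabla F^m(x_{t'})$ and $g_t=g_{t'}+\mathrm{Survey}(r_t)$.
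3. Set $x_{t+1}=x_t-\frac{\epsilon}{2L}g_t/\|g_t\|$, with no move if $g_t=0$.

The output is a uniformly random one of $x_0,\dots,x_{T-1}$.

Survey estimates the mean of the vectors $v_m$. Each admitted job estimates its own $v_m$ by averaging $\lfloor H/2\rfloor$ replies at each point involved.

**Algorithm 1: Survey$(r)$.** Set $U=\{1,\dots,M\}$. While $|U|>M/(\Lambda r)$, run the following *stage*. Every check-in that is not explicitly admitted is rejected.

1. Put $k=\lceil|U|/3\rceil$, $\kappa=k/M$ and
$$n=1+\left\lfloor\frac{\Lambda^5\kappa\nu}{M}\right\rfloor,\qquad\ell=\min\left\{k,\left\lceil\Lambda^5\kappa^2(r^2+\nu)\right\rceil\right\}.$$
2. *Drain.* Wait until $2k-1$ edges of $U$ are idle. Let $V$ be such a set.
3. *Recruit.* A check-in is *eligible* if its price is at most $\rho r/(n\ell)$ and it comes from an edge of $V$ that has not yet enrolled. An edge *enrolls* at its $n$-th eligible check-in. Wait until $k$ edges have enrolled, and call them $K$.
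   - If $\ell=k$, admit every eligible check-in and let $S=K$.
   - If $\ell<k$, then $n=1$. Draw in advance a uniformly random set of $\ell$ ranks from $\{1,\dots,k\}$. Admit the eligible check-ins with these ranks, and let $S$ be their edges.
4. *Collect.* Give each edge of $S$ weight $\kappa/\ell$. Wait until the busy edges of $S$ have total weight at most $1/(\Lambda^2r)$, and discard them. Every other edge of $S$ reports the average of its $n$ results.
5. Remove $K$ from $U$.

Return the weighted sum of all reports, divided by their total weight.

## 4 Convergence Analysis

### 4.1 Definitions

A request lies *inside* a window $(\tau,\tau']$ if $\tau<s$ and $f<\tau'$.

**Definition 1 (Obstacle).** Fix an accuracy $\epsilon$ and a number $\rho>0$, and let $\nu=\sigma^2/(H\epsilon^2)$. A window is an *obstacle of size* $r\in[1,\zeta/\epsilon]$ if there is a set $A$ of edges, of mass $\mu=|A|/M\ge1/r$, with the following property. No edge of $A$ has more than $\lfloor\mu\nu/M\rfloor$ pairwise disjoint requests inside the window of price at most $\rho r/J$, where
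$$J=\min\{|A|,\mu^2r^2\}+\mu^2\nu.$$

Roughly, $J$ jobs are needed to learn the contribution of $A$ after $r$ steps. In an obstacle, these jobs are unavailable or cost about $\rho r$ or more.

**Definition 2 (Capacity).** The capacity of a trace is
$$\mathrm{Cap}_\epsilon(W,C)=\inf\Big\{\frac C\rho+\sum_kr_k\Big\}.$$
The infimum is over $\rho>0$ and partitions of $(0,W]$ into finitely many obstacles, of sizes $r_k$.

### 4.2 Main Results

**Theorem 1 (Controller).** Under Assumptions 1–4, let $\gamma\delta\le\epsilon\le\zeta$ and $\epsilon_1=\epsilon/\gamma$. The controller never pays more than $C$. If
$$\mathrm{Cap}_{\epsilon_1}(W,C)>L\Delta/\epsilon_1^2,$$
it reaches $2\epsilon$ within $(W,C)$.

*Proof.* See Appendix A. ∎

**Theorem 2 (Lower bound).** There is a universal $c_0>0$ such that the following holds on every trace, for the class given by Assumptions 1–3. If $\delta\le\epsilon\le\zeta$ and
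$$\mathrm{Cap}_\epsilon(W,C)\le L\Delta/\epsilon^2,$$
then no algorithm reaches $c_0\epsilon/\sqrt\Lambda$ within $(W,C)$.

*Proof.* See Appendix B. ∎

**Theorem 3 (The value of foresight).** Under Assumptions 1–4, let $\gamma\delta\le\epsilon\le\zeta$. On every trace and for all $W$ and $C$, if some algorithm reaches $c_0\epsilon/(2\Lambda^3)$ within $(W,C)$, then the controller with inputs $(\epsilon,C)$ reaches $2\epsilon$ within $(W,C)$.

*Proof.* We have $c_0\epsilon/(2\Lambda^3)=c_0\epsilon_1/\sqrt\Lambda$. Theorem 2 at accuracy $\epsilon_1$ therefore gives the hypothesis of Theorem 1. ∎

**Remark 1 (Scope).** The factor $\Lambda^3$ is lost in accuracy. On an arbitrary trace it cannot be moved to the time, because check-ins may stop after $W$. The theorem compares worst-case guarantees, so a learned controller may still do better on a particular objective.

**Remark 2 (Unbiased gradients).** Suppose the trace has $N_0$ requests, $\sigma>0$ and $\delta\le\sigma/(20\sqrt{HN_0})$. Then Theorems 2 and 3 remain true when only conditionally unbiased oracles are allowed. In that case $\delta$ is merely a parameter in $\Lambda$. Appendix B.5 gives the proof.

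**Remark 3 (Identical edges).** The condition $\epsilon\le\zeta$ cannot be dropped, for any controller with the same observations. Take identical losses, $\sigma=0$ and $W=C=M/10$, an integer. Every edge has a request of price 1 in each unit slot. One uniformly random edge finishes within the slot, and all others finish after $W$.

Knowing the trace, gradient descent reaches $O(\sqrt{L\Delta/M}+\delta)$. Without knowing the fast edge, an algorithm receives nothing with probability at least $9/10$. It then cannot distinguish the two objectives $\frac L2(x\pm\sqrt{2\Delta/L})^2$. So on some trace it reaches no accuracy below $\sqrt{2L\Delta}$.

## 5 Case Study: Peak and Off-Peak Prices

Let $\sigma=0$ and $\zeta=\infty$. Every edge has one request, of duration above $1/2$, inside each slot $(j-1,j]$. Its price is 0 if $j$ is a multiple of a given integer $Z\ge2$, and 1 otherwise.

**Proposition 1.** For $W\ge Z$,
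$$\mathrm{Cap}_\epsilon(W,C)=\Theta\left(\min\left\{W,\ \frac WZ+\sqrt{\frac{CW}{Z}}+\frac{C}{\sqrt M}\right\}\right).$$

*Proof.* A window of length at most $1/2$ is an obstacle of size 1 for every $\rho$. This gives the bound $O(W)$. For $1/2\le\rho\le\sqrt M/2$, a run of paid slots is an obstacle of size $2\rho$, with $A$ containing all edges. Covering the free slots by short windows gives $O(C/\rho+\rho W/Z)$. Optimizing $\rho$ proves the upper bound.

Conversely, every obstacle is shorter than $Z+1$. An obstacle of length at least 2 needs $\rho r<\min\{M,r^2\}$, so $r>\rho$ and $\rho<\sqrt M$. If shorter obstacles cover half of $(0,W]$, their sizes sum to at least $W/4$. Otherwise the value is at least $C/\rho+\max\{1,\rho\}W/(2Z+2)$ with $\rho<\sqrt M$. This dominates each of the three terms up to a constant. ∎

Up to logarithms, training is thus feasible exactly when $W\gtrsim T$ and at least one of
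$$W\gtrsim ZT,\qquad CW\gtrsim ZT^2,\qquad C\gtrsim\sqrt M\,T$$
holds. In the middle regime, halving the time doubles the cost. The controller follows this curve without knowing $Z$.

## 6 Related Work

### 6.1 Model Staleness Control

FedAsync [6] discounts stale models, and HiFlash [1] learns admissions and thresholds. Luo et al. [7] and Alahyane et al. [8] tune system parameters through convergence bounds for a given method. Maranjyan et al. [9] learn resource-efficient task allocations under stationary random computation times. Theorem 3 compares against all methods, on arbitrary traces without overtaking.

### 6.2 Optimal Time and Oracle Complexity

The closest work is by Tyurin and Richtárik [2] and Tyurin [3], who determine optimal wall-clock times for fixed and for arbitrarily varying speeds. Computation is free there, and only the average loss is assumed smooth. For finite sums, PAGE [4] matches the query lower bound of Peng, Tang and Jia [5]. These results are tight up to constants for one resource. Ours loses logarithms, but treats both resources with prices that vary over edges and time.

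### 6.3 Techniques

Normalized steps with recursive gradient differences come from SPIDER [10], and nested or tree-shaped reference points from [11], [12]. Sampling non-respondents by a more expensive method goes back to Hansen and Hurwitz [13].

The lower bound uses the gated chains and random rotations of Carmon et al. [14], and the random masking and frontier cutoff of Arjevani et al. [15]. Spreading a hidden direction over many components also appears in [5]. To our knowledge, the amplification in Appendix B.2 is new.

## 7 Conclusion

Under Assumptions 1–4 and for $\gamma\delta\le\epsilon\le\zeta$, the capacity of a trace determines its time–cost frontier up to logarithms in accuracy. An untrained controller attains that frontier. Our constants are large, and we make no empirical claim. The best logarithmic factor, and the lower bound for exact gradients ($\sigma=\delta=0$), remain open.

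## Appendix A: Proof of Theorem 1

If $\epsilon^2>L\Delta$, the origin has gradient norm below $2\epsilon$. Assume otherwise, so that $T\le9L\Delta/\epsilon^2\le2^{\Lambda/100}$.

For the analysis, append enough free requests after $W$ and after all events for the controller to terminate. This changes nothing up to time $W$. Note that admissions depend only on the trace and the sampled ranks, and never on oracle replies.

We use three counts.

- A survey has at most $\Lambda/50$ stages, since each removes at least a third of $U$.
- Each $g_t$ is a sum of at most $\Lambda/50$ surveys, since $t\mapsto t-\lambda(t)$ clears one binary digit.
- We have $\sum_tr_t\le\Lambda T/50$, since each power of two contributes at most $T$ to $\sum_{0<t<T}\lambda(t)$.

Hence
$$\sum_{\text{stages}}r\le\Lambda^2T/2500.\tag{1}$$

**Cost.** A stage admits at most $2n\ell$ jobs, so it costs at most $2\rho r$. By (1), the total is at most $C$.

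**Accuracy.** Let $\bar v$ be the mean of the $v_m$ in a survey. Then $\|v_m-\bar v\|\le r\epsilon$. For differences this follows from $\|x_t-x_{t'}\|\le\lambda(t)\epsilon/(2L)$. In the other cases it follows from Assumption 2 and, at $t=0$, from $\sqrt{8L\Delta}\le T\epsilon$.

The weighted sum of the reports, each centered at $\bar v$, has four sources of error.

1. *Omitted edges.* The final set $U$ and the discarded edges have total mass at most $1.02/(\Lambda r)$. They contribute at most $1.02\epsilon/\Lambda$.
2. *Sampling.* Given the past, $K$ is fixed and $S$ is a uniform $\ell$-subset of it. So $\frac\kappa\ell\sum_S(v_m-\bar v)$ is unbiased for $\frac1M\sum_K(v_m-\bar v)$. Its variance is zero if $\ell=k$, and at most $\kappa^2r^2\epsilon^2/\ell\le\epsilon^2/\Lambda^5$ otherwise.
3. *Noise.* Given all sampled ranks, the weights are fixed and the centered replies are martingale differences. One job contributes variance at most $6\nu\epsilon^2$. Since $n\ell\ge\Lambda^5\kappa^2\nu$, a stage contributes variance at most $6\epsilon^2/\Lambda^5$.
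4. *Bias.* This is at most $2\delta\le\epsilon\Lambda^{-5/2}$ in total.

The reports have total weight at least $0.98$. Summing over stages, a survey has expected error at most $2\epsilon/\Lambda$. Thus $\mathbb E\|g_t-\nabla F(x_t)\|\le\epsilon/25$.

By smoothness,
$$F(x_{t+1})\le F(x_t)-\frac\epsilon{2L}\Big(\|\nabla F(x_t)\|-2\|g_t-\nabla F(x_t)\|-\frac\epsilon4\Big).$$
Summing over $t$, the output has expected gradient norm at most $0.58\epsilon$. It exceeds $2\epsilon$ with probability at most $0.29$.

**Time.** We show that, with probability at least $0.99$, every nonempty wait $(\tau,\tau']$ is an obstacle of size $\gamma r$ for accuracy $\epsilon_1$ and parameter $\rho/\gamma$. At this accuracy the noise ratio is $\gamma^2\nu$. Also $\gamma r\le\zeta/\epsilon_1$ and $\kappa\ge1/(3\Lambda r)\ge1/(\gamma r)$.

*Drain.* Since $|U|\ge3k-2$, at least $k$ edges are busy from $\tau$ until $\tau'$. By Assumption 4, they have no request inside the window.

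*Recruit.* Let $A$ be the $k$ edges of $V$ that have not enrolled before $\tau'$. None has $n$ disjoint requests inside the window at price at most $\rho r/(n\ell)$. For $n=1$ this is immediate. For $n>1$, suppose one had. By Assumption 4 and induction on $j$, its $j$-th admitted job would start no later than the $j$-th of these requests. It would then have enrolled before $\tau'$.

Moreover, $n-1\le\lfloor\kappa\gamma^2\nu/M\rfloor$ and
$$n\ell\le\min\{k,\kappa^2\gamma^2r^2\}+\kappa^2\gamma^2\nu.$$
For $n=1$, the last inequality holds because the ceiling in $\ell$ at most doubles its argument. For $n>1$, it follows from $nk\le2\Lambda^5\kappa^2\nu$. So Definition 1 is satisfied.

*Collect.* Let $A$ be the edges of $K$ whose enrolling request, admitted or not, has finish time at least $\tau'$. By Assumption 4, they have no request inside the window. The weight of $S\cap A$ exceeds $1/(\Lambda^2r)$. It suffices to show that $|A|/M\ge1/(6\Lambda^2r)$, which is clear if $S=K$.

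If $S\ne K$, let $B$ consist of the $\lfloor M/(6\Lambda^2r)\rfloor$ edges of $K$ with the latest such finish times. If the claim fails, then $A\subseteq B$, and so
$$|S\cap B|>u:=\frac{\ell}{\kappa\Lambda^2r}.$$
Here $u\ge6\,\mathbb E|S\cap B|$ and $u\ge\Lambda^2/3$. The Chernoff bound $\Pr(X\ge u)\le2^{-u}$ for $u\ge6\mathbb EX$ also holds for sampling without replacement [16]. A union bound over at most $\Lambda T/50$ stages gives failure probability below $0.01$.

Suppose all waits are obstacles and the controller has not finished by $W$. The waits, truncated at $W$, partition $(0,W]$. By (1),
$$\mathrm{Cap}_{\epsilon_1}(W,C)\le\gamma\Lambda^2T\left(1+\tfrac3{2500}\right)\le\gamma^2L\Delta/\epsilon^2=L\Delta/\epsilon_1^2.$$
This contradicts the hypothesis. The controller therefore succeeds with probability at least $0.70$. ∎

## Appendix B: Proof of Theorem 2

One could assign a link of a hard chain to each obstacle in advance. This fails because an algorithm can pay once to get ahead, and then meet each later link at a time when it is cheap. We instead offer all obstacles at each position of the chain. A tiny oracle error selects the one that matches the current time, and the objective amplifies this selection.

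All $O(\cdot)$ constants are universal. Fix $\rho$ and a partition into obstacles with $C/\rho+\sum_kr_k\le2L\Delta/\epsilon^2$. Since the capacity is at least 1, we have $\epsilon^2\le L\Delta$.

Let $P=\lceil c_1L\Delta/\epsilon^2\rceil$ for a large constant $c_1$. Choose an integer $D=O(\Lambda)$ such that $2^{-D}\sqrt P\,\epsilon$ is at most a sufficiently small constant times $\delta$.

### B.1 Branches

Fix a unit vector $\mathbf e\in\mathbb R^M$. A *branch* $b$ consists of

- a set $A$ of edges, split into groups $A_1,\dots,A_q$ of size at least $|A|/(2q)$;
- orthonormal vectors $\mathbf e_1,\dots,\mathbf e_q\in\mathbb R^M$ with $q^{-1/2}\sum_j\mathbf e_j=\mathbf e$;
- a probability $\pi$.

Put $q'=\lfloor q/1024\rfloor+1$. Let $w^b_m=M\mathbf e_j/(|A_j|\sqrt q)$ for $m\in A_j$, and $w_m^b=0$ for $m\notin A$. The mean of $w_m^b$ over all edges is $\mathbf e$.

Each obstacle gives a branch, with its own set $A$ and
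$$q=\min\{|A|,\lfloor\mu^2r^2\rfloor\},\qquad\pi=\min\Big\{1,\frac{q'}{4H\mu^2\nu}\Big\},$$
where $\pi=1$ if $\nu=0$. Then $\|w_m^b\|\le2\sqrt q/\mu\le2r$.

We add two *blocking* branches with $q=\pi=1$. Their sets are the first $\lfloor M/2\rfloor$ edges and the remaining edges. For them, $\|w_m^b\|\le3$.

Let $\mathcal B$ be the set of branches, and let $(u_b)$ be the standard basis of $\mathbb R^{\mathcal B}$.

### B.2 The Amplifying Chain

Fix smooth functions with the following properties.

- $\Psi$ is nondecreasing, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1,\infty)$.
- $\Phi$ is nonnegative and nondecreasing, $\Phi'$ has compact support, and $\Phi(a)=a+9$ on $[-8,8]$.
- $\chi$ takes values in $[0,1]$, and equals 1 on $[0,1/32]$ and 0 on $[1/16,\infty)$.
- $N$ is nondecreasing, vanishes on $[0,3]$, and has a large constant slope on $[4,\infty)$.

Put $\phi(a,a')=-\Psi(a)\Phi(a')$ and $\xi(z)=\chi(\|z\|/128)\,z$. Thus $\xi(z)=z$ for $\|z\|\le4$, and $\|\xi\|\le8$ everywhere.

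The variable $y$ is a sequence of blocks $y_i$ with scales $\lambda_i$. Write $z_i=y_i/\lambda_i$. There are two kinds of block.

- A *chain block* has a slope $\theta_i\in[0,1]$, and $z_i=(a_i,\alpha_i)\in\mathbb R\times\mathbb R^{\mathcal B}$. Its *$b$-line* is spanned by $(1,\theta_iu_b)$. Define
$$a_i^b=\frac{a_i+\theta_i\langle\alpha_i,u_b\rangle}{1+\theta_i^2},\qquad d_i^b=\alpha_i-\theta_ia_iu_b.$$
- A *toll block* has $z_i\in\mathbb R^M$. Define $a_i=a_i^b=\langle\mathbf e,\xi(z_i)\rangle$ and $d_i^b=0$.

The blocks form periods $p=1,\dots,P$. Period $p$ contains, in order:

1. chain blocks of scale 1 and slopes $2^{-D},2^{-D+1},\dots,1$;
2. chain blocks of slope 1 and scales $2,4,\dots,\lambda(p)$, omitted if $p$ is odd;
3. a toll block of scale $\lambda(p)$, called toll $p$;
4. chain blocks of slope 0 and scales $\lambda(p),\lambda(p)/2,\dots,1$.

Adjacent scales differ by at most a factor of 2, and $\sum_i\lambda_i=O(P\Lambda)$.

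Set $a_0=1$. Let $\mathcal I$ be the set of $i$ for which block $i-1$ is a chain block of positive slope. For $i\in\mathcal I$, put $\chi_i^b=\chi(\|(d_{i-1}^b,d_i^b)\|/\theta_{i-1})$. Define
$$h=\sum_i\lambda_i\big[\phi(a_{i-1},a_i)+N(\|z_i\|)\big]+\sum_{i\in\mathcal I}\sum_b\lambda_i\chi_i^b\big[\phi(a_{i-1}^b,a_i^b)-\phi(a_{i-1},a_i)\big].$$
We call the terms of the second sum *corrections*.

For a toll block $i$, let $\Theta_i=\chi(\|(z_{i'-1})_{i'}\|)$, where $i'$ ranges over later toll blocks of the same scale. Call $b$ *admissible* at $i$ if $\max_m\|w_m^b\|\le3\lambda_i$. Define
$$h^m=h-\sum_{\text{tolls }i}\ \sum_{b\text{ admissible}}\lambda_i\Theta_i\chi_i^b\Psi(a_{i-1}^b)\langle w_m^b-\mathbf e,\xi(z_i)\rangle.$$
The mean of the $h^m$ is $h$.

**Lemma 1.** Each $h^m$ is Lipschitz and $O(1)$-smooth, with $\|\nabla h^m(0)\|=1$. Also $h(0)\le0$ and $h\ge-O(P\Lambda)$. The function $h^m-h$ is bounded, and its gradient has norm $O(\sqrt\Lambda\,\zeta/\epsilon)$.

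*Proof.* Fix $i\in\mathcal I$ and let $\theta=\theta_{i-1}$. In any chain block $j$,
$$a_j^b-a_j=\frac{\theta_j\langle d_j^b,u_b\rangle}{1+\theta_j^2}.$$
The slopes in blocks $i-1$ and $i$ are at most $2\theta$. On the support of $\chi_i^b$, the bracket in the correction is therefore $O(\theta^2)$, its gradient is $O(\theta)$, and its Hessian is $O(1)$, all in the variables $z$. The first two derivatives of $\chi_i^b$ are $O(1/\theta)$ and $O(1/\theta^2)$. So the product and its first two derivatives are $O(1)$.

On the support of any term indexed by $(i,b)$, in $h$ or in $h^m-h$,
$$a_{i-1}\ge3/16,\qquad\|d_{i-1}^b\|\le\theta/16.\tag{2}$$
For $b\ne b'$, we have $\|d_{i-1}^b-d_{i-1}^{b'}\|=\sqrt2\,\theta|a_{i-1}|$. Different branches thus have disjoint supports.

In the variables $y$, the terms of $h$ with index $i$ have total Hessian $O(1/\lambda_i)$ and value at least $-O(\lambda_i)$. They involve only blocks $i-1$ and $i$. This proves the bounds on $h$. Near the origin, $h^m=h=-\Phi(a_1)$.

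In $h^m-h$, a toll term has gradient $O(\|w_m^b\|+1)$ and Hessian $O((\|w_m^b\|+1)/\lambda_i)=O(1)$. By (2), wherever it is active, $\Theta$ vanishes for all earlier tolls of its scale. So at most one term per scale is active. There are $O(\Lambda)$ scales, and they involve disjoint blocks. Finally, $\|w_m^b\|\le3\zeta/\epsilon$. ∎

Choose admissible branches for periods $1,\dots,p$. A *state* is a pair $(p,G)$, where $G$ is a set of fewer than $q'$ groups of toll $p$. Its space $E(p,G)$ is spanned by

- the chosen lines in all chain blocks before toll $p$;
- all group vectors of earlier tolls;
- the vectors $\mathbf e_j$, $j\in G$, of toll $p$.

**Lemma 2.** Let $y\in E=E(p,G)$.

(a) Up to an error of norm $O(2^{-D}\sqrt P)$, the gradient $\nabla h^m(y)$ is a vector of $E$ plus $\beta w_m^b$ in toll $p$. Here $b$ is the branch of period $p$, and $|\beta|\le1$.

(b) Some unit vector $v$ satisfies $\langle\nabla h(y),v\rangle\le-1/2$ and $\langle y,v\rangle\le4P$.

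*Proof.* (a) At toll $p$, we have $a_i\le8\sqrt{|G|/q}\le1/4$. All later blocks are zero. Hence all terms with later indices have zero gradient.

Up to toll $p$, (2) shows that the terms of unchosen branches vanish near $y$. For the chosen branch, $\chi_i^b=1$ near $y$. So the coupling at $i\in\mathcal I$ is locally $\lambda_i\phi(a_{i-1}^b,a_i^b)$. Its gradient in each chain block lies along the chosen line.

The gradients of the $N$ terms and of the $\Theta_i$ are blockwise multiples of $y$. In earlier tolls, all gradients lie in the span of the group vectors. In blocks of slope 0, the coupling gradients lie along the first axis, which is the chosen line.

In the first block of each period, the incoming coupling has gradient along the first axis, while the chosen line has slope $2^{-D}$. These blocks account for the stated error.

Finally, at toll $p$ we have $\Theta_i=1$ near $y$. The coupling of edge $m$ there is
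$$-\lambda_i\Psi(a_{i-1}^b)\big(9+\langle w_m^b,\xi(z_i)\rangle\big).$$
Its gradient in the toll block is a multiple of $z_i$ plus $\beta w_m^b$, with $|\beta|\le1$.

(b) Let $i$ be the first block with $a_i<1$. It is no later than toll $p$, and $\Psi(a_{i-1})=1$.

Suppose it is a chain block. The corrections vanish on $E$. Along the direction $(1,\theta_iu_b)$, every term of $h$ has nonpositive derivative. The incoming coupling contributes $-1$ if $a_i\ge-8$. Otherwise the $N$ term contributes at most $-1$. Normalizing this direction gives $v$.

Suppose it is a toll block. The corrections stay zero as $y_i$ varies, and the block gradient is
$$-\beta'\nabla_{z_i}a_i+N'(\|z_i\|)\,z_i/\|z_i\|,\qquad1\le\beta'=O(1).$$
If $\|z_i\|>4$, the $N$ term dominates, and we take $v=-z_i/\|z_i\|$.

Otherwise $\nabla_{z_i}a_i=\mathbf e$. Either $N'(\|z_i\|)=0$, or $\|z_i\|>3$ and $\langle\mathbf e,z_i/\|z_i\|\rangle<1/3$. In both cases the block gradient has norm at least $\sqrt8/3$. Take $v$ opposite to it, and use $\|y_i\|\le4P$. ∎

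### B.3 Counting Progress

We attach states to the cloud and to the jobs. We may assume that each job makes exactly $H$ queries, all counted at its start time.

- The cloud starts in $(1,\emptyset)$. A job starts in the cloud's current state.
- When a job in state $(p,G)$ makes a query and its edge belongs to a group $j\notin G$ of toll $p$, it tosses a coin with success probability $\pi$. On success it adds $j$ to $G$.
- When a job returns, the cloud keeps the state with the larger index. If the indices agree, it takes the union of the two sets.
- Whenever $|G|\ge q'$, the state becomes $(p+1,\emptyset)$.

Period $p$ is *entered* when any state first has index $p$. Its branch is chosen at that moment.

Suppose this happens in obstacle $k$. Let $\hat r_k\le2r_k$ be the least power of two that is at least $\max\{2,r_k\}$. If $\hat r_k$ divides $p$, choose the branch of that obstacle and call the period *armed*, with size $r_k$. Otherwise choose the first blocking branch if $p\equiv1\pmod4$, and the second in all other cases. Period 1 gets the first blocking branch. All these choices are admissible. The process stops if period $P$ is entered.

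**Lemma 3.** For large enough $c_1$, period $P$ is entered by time $W$ with probability at most $1/10$.

*Proof.* Any four consecutive periods include both blocking branches, and one of them excludes a given edge. So a job that starts at index $p$ stays at index at most $p+4$. In particular, it tosses coins at no more than five tolls.

Call a period $p$ entered in $(\tau,\tau']$ *cleared* if the cloud's index exceeds $p$ before $\tau'$. By the previous paragraph, each obstacle has at most five entered periods that are not cleared.

Clearing an armed period requires successes for $q'$ different groups. These must come from jobs of $A$ inside the obstacle, and each job supplies at most one.

Whether a job lies inside the obstacle is determined by its request. So, when the period is entered, we may draw a fresh sequence of coins for such jobs to use at its toll. Call the period *lucky* if the first $\lfloor2H\mu^2\nu\rfloor$ coins contain at least $q'$ successes. By Markov's inequality and the choice of $\pi$, this has conditional probability at most $1/2$.

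Clearing an unlucky period takes at least $\max\{q',2\mu^2\nu\}$ jobs of $A$ inside the obstacle. Call a job *expensive* if its price exceeds $\rho r/J$.

- If $\mu\nu<M$, all these jobs are expensive, and there are at least $J/4096$ of them.
- Otherwise $\mu^2\nu\ge|A|$. At most $\mu^2\nu$ of the jobs are not expensive, so at least $\mu^2\nu\ge J/2$ are.

In either case they cost at least $\rho r/4096$.

Let $X$ be the total size of the armed periods. In expectation, unlucky periods account for at least half of $X$. Each job is charged at most five times, so
$$\mathbb EX\le2\Big(5\sum_kr_k+5\cdot4096\,\frac C\rho\Big)=O(L\Delta/\epsilon^2).$$
The periods entered in obstacle $k$ are consecutive, and every $\hat r_k$-th one is armed. Hence at most $1+2X+2\sum_kr_k$ periods are entered. Markov's inequality finishes the proof. ∎

### B.4 Hiding the Coordinates

Let $d_0$ be the dimension of $y$, and let $Q:\mathbb R^{d_0}\to\mathbb R^d$ be a Haar-random isometry. Set
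$$\hat F^m(x)=\chi(\|x\|/R)\,h^m(Q^\top x)+\Pi(\|x\|).$$
Since $h^m$ is Lipschitz, the gradient of the first term is bounded by a number $B_0$ that does not depend on $d$ or on $R\ge1$. Choose $\Pi$ smooth and convex, zero on $[0,R/128]$, of slope $B_0+1$ on $[R/64,\infty)$, and with $\Pi''=O((B_0+1)/R)$.

For large $R$, the smoothness, gap, divergence and initial-gradient bounds of Lemma 1 also hold for the $\hat F^m$ and their mean $\hat F$.

Consider a query $x$ in a state with space $E$. Let $\mathsf P_E$ be the orthogonal projection, and put $y=\mathsf P_EQ^\top x$. Define
$$\tilde g=\mathsf P_E\nabla h^m(y)+\frac{\mathbf 1\{\text{success}\}}{\pi}\langle\nabla h^m(y),\mathbf e_j\rangle\mathbf e_j,$$
where the second term is present only if a coin is tossed, for group $j$. The *ideal reply* is
$$\chi(\|x\|/R)\,Q\tilde g+h^m(y)\nabla_x\chi(\|x\|/R)+\nabla_x\Pi(\|x\|).$$

Fix a small $\eta>0$. Call $x$ *bad* if $\|x\|\le R$ and $\|Q^\top x-y\|>\eta$. The oracle returns the exact gradient at bad queries and after period $P$ is entered. Otherwise it returns the ideal reply.

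By Lemma 2(a), the bias is always $O(\eta+2^{-D}\sqrt P)$. The variance is zero if $\pi=1$, and otherwise at most
$$\|w_m^b\|^2/\pi\le2^{14}H\nu=2^{14}\sigma^2/\epsilon^2.$$

**Lemma 4.** For large $d$, with probability at least $9/10$ no query is bad before period $P$ is entered. The same event covers the output, judged in the cloud's state at time $W$, if period $P$ has not been entered.

*Proof.* A *script* lists the admitted requests and all coin outcomes. It determines all branches and states. The number of scripts is finite and independent of $d$.

Fix the algorithm's seed and a script. Run the algorithm with those admissions and coins forced, and with ideal replies. By induction, a point chosen in a state with space $E$ depends on $Q$ only through $Q|_E$. This uses two facts: each reply depends only on $Q$ restricted to the updated space, and the cloud's space contains the spaces of all returned jobs.

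Given $Q|_E$, the rest of $Q$ is a Haar-random isometry into $(QE)^\perp$. So for $\|x\|\le R$,
$$\mathbb E\big[\|Q^\top x-y\|^2\,\big|\,Q|_E\big]\le\frac{d_0R^2}{d-d_0}.$$
Apply Markov's inequality and a union bound over all scripts and points. The real run agrees with the run of its own script up to its first bad point. ∎

By Lemmas 3 and 4, with probability at least $4/5$ period $P$ is not entered and the output $x$ is not bad.

If $\|x\|\ge R/64$, then $\|\nabla\hat F(x)\|\ge1$. Otherwise take $v$ from Lemma 2(b). For small $\eta$ and large $R$,
$$\langle\nabla\hat F(x),Qv\rangle\le-\frac12+O(\eta)+\frac{128(B_0+1)(4P+\eta)}{R}\le-\frac14.$$

### B.5 Scaling

Let $L_0=O(1)$ be a smoothness constant for the $\hat F^m$. Put $\epsilon'=c_2\epsilon/\sqrt\Lambda$ and
$$F^m(x)=\frac{L_0\epsilon'^2}{L}\,\hat F^m\Big(\frac{Lx}{L_0\epsilon'}\Big).$$
Gradients and replies are multiplied by $\epsilon'$, and each $F^m$ is $L$-smooth. For a small universal $c_2$ and small $\eta$:

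- the gap is $O(\epsilon'^2P\Lambda/L)\le\Delta$, and $\|\nabla F^m(0)\|^2=\epsilon'^2\le2L\Delta$;
- the divergence is $O(c_2\zeta)\le\zeta$;
- the bias is at most $\delta$, and the variance is at most $\sigma^2/2$.

Assumptions 1–3 thus hold for every $Q$. For some fixed $Q$, the output has gradient norm at least $\epsilon'/4$ with probability at least $4/5$. This proves Theorem 2 with $c_0=c_2/5$. ∎

**Proof of Remark 2.** At each query, independently with probability $\beta=1/(100HN_0)$, subtract $1/\beta$ times the bias vector from the reply. The oracle becomes conditionally unbiased, and its variance grows by at most $\delta^2/\beta\le\sigma^2/4$. With probability at least $0.99$ no reply changes, so the algorithm still fails with probability at least $0.79$. Theorem 1 already covers unbiased oracles. ∎
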